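\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\argmin}{\operatorname*{arg\,min}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Logged energy-oracle recovery without projection estimates:
a short proof by residual testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For a finite archive of admissible approximations to a symmetric coercive
variational problem, Bounja, Laayouni, Achchab, and Sakat proved that
minimizing a conforming Riesz monitor selects a checkpoint of least energy
error once the auxiliary space is rich enough. We give a shorter proof of this
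theorem, with the same hypotheses and constants. The monitor and the energy
error are the best constants in one residual inequality, tested on the
auxiliary space and on the whole space, respectively. A selected checkpoint
satisfies this inequality on the auxiliary space with the oracle error as
constant; by density, a non-oracle can do so at only finitely many levels. The
proof uses the Cauchy--Schwarz inequality and continuity. It needs no
best-approximation property, Pythagorean decomposition, or convergence of the
reconstructions. It also gives a weaker sufficient condition for exact
selection, and it applies to discrete dual norms on any normed test space.
\end{abstract}

\noindent\textbf{Keywords:} Checkpoint selection; Neural PDE solvers;
Conforming Riesz monitor; Discrete dual norms; Oracle recovery.

\section{Introduction}
\label{sec:introduction}

Training a neural PDE solver leaves finitely many saved approximations
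\(\{u_k\}_{k\in\Kcal}\), one of which must be returned. For a symmetric
coercive problem with solution \(u^\ast\) and energy norm \(\|\cdot\|_a\), the
best choices are the \emph{logged oracles}, that is, the minimizers of
\[
E_k:=\|u^\ast-u_k\|_a .
\]
Since \(u^\ast\) is not available, Bounja, Laayouni, Achchab, and Sakat
\cite{Bounja2026} minimize instead a computable monitor \(\eta_{m,k}\), the
norm of the Riesz representative of the residual \(R(u_k)\) in an auxiliary
space \(V_m\). Their main result concerns nested auxiliary spaces with dense
union. With \(E_\ast:=\min_kE_k\), every checkpoint \(s\) selected at level
\(m\) satisfies
\[
0\leq E_s-E_\ast\leq
\varepsilon_m:=\max_{k\in\Kcal}|E_k-\eta_{m,k}|,
\qquad
\varepsilon_m\longrightarrow0 .
\]
Moreover, \(s\) is a logged oracle when \(\varepsilon_m\) is smaller than the
gap between oracles and non-oracles, and hence for all large \(m\).

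The proof in \cite{Bounja2026} first shows that the discrete Riesz
representatives converge to the continuous one, by Galerkin orthogonality and
best approximation. A Pythagorean identity transfers this convergence to the
monitors. The convergence is then made uniform over the archive, turned into a
bound on \(E_s-E_\ast\), and compared with the gap.

We avoid estimating the representatives. A checkpoint \(s\) selected at level
\(m\) has monitor at most \(E_\ast\), which means that
\[
\langle R(u_s),v\rangle\leq E_\ast\|v\|_a,
\qquad v\in V_m .
\]
If \(s\) is selected at infinitely many levels, this inequality holds on a
dense set and therefore everywhere. At \(v=u^\ast-u_s\) it reads
\(E_s^2\leq E_\ast E_s\), so \(s\) is an oracle. Thus each of the finitely many
non-oracles is selected only finitely often. The same test with an arbitrary
threshold in place of \(E_\ast\) gives the rest of the theorem.

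Two lines of earlier work are relevant. The first concerns selection by
residuals. Cohen, Dahmen, Mula, and Nichols \cite{Cohen2020} choose among
finitely many state estimates by a residual surrogate. Nichols
\cite{Nichols2021} evaluates that surrogate on coarse meshes and, like
\cite{Bounja2026}, controls it through the finite element error of the Riesz
representatives. Zeng \cite{Zeng2026} ranks neural approximations by a
different rule, based on verified enclosures of their Ritz energies. For the
theorem considered here, the only previous proof we know is that of
\cite{Bounja2026}.

The second line supplies our ingredients, all of which are standard. The
identification of the monitor with a discrete dual norm underlies robust
variational physics-informed networks; see \cite{Rojas2023} and
\cite[(3.13)--(3.14)]{Udomworarat2026}. Discrete dual norms in Banach spaces
are studied in \cite{MugaZee}. That a dense subspace determines the norm of a
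bounded functional is a textbook fact, and our selection step is the
finite-set case of the usual argument for minimizers of an increasing sequence
of functionals \cite{DalMaso1993}. The contribution is to show that these
observations suffice for the whole theorem. They are proved below in the form
needed.

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:testing}
proves the one lemma required. The theorem is proved in
Subsection~\ref{subsec:recovery}. Subsection~\ref{subsec:conditional} derives
the accompanying conditional guarantees, and Section~\ref{sec:discussion}
compares the two proofs.

\section{Problem setting}
\label{sec:setting}

The hypotheses are those of \cite{Bounja2026} and remain in force throughout.

\subsection{Variational problem and admissible archive}

Let \(V_0\) be a closed subspace of a real Hilbert space \(X\), let
\(u_b\in X\), and put \(\Acal:=u_b+V_0\). Let \(\ell\in X'\), and let \(a\) be
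a bounded symmetric bilinear form on \(X\) that is coercive on \(V_0\). Then
\(a\) is an inner product on \(V_0\), with norm \(\|v\|_a:=a(v,v)^{1/2}\). The
exact solution \(u^\ast\in\Acal\) is defined by \(a(u^\ast,v)=\ell(v)\) for all
\(v\in V_0\).

The archive is a family \(\{u_k\}_{k\in\Kcal}\subset\Acal\), with \(\Kcal\)
finite and nonempty. The error \(z_k:=u^\ast-u_k\) lies in \(V_0\), and the
residual is
\begin{equation}
\langle R(u_k),v\rangle:=\ell(v)-a(u_k,v)=a(z_k,v),
\qquad v\in V_0 .
\label{eq:residual}
\end{equation}
We write
\[
E_k:=\|z_k\|_a,
\qquad
E_\ast:=\min_{k\in\Kcal}E_k,
\qquad
\Kcal_E^\ast:=\argmin_{k\in\Kcal}E_k,
\qquad
\delta_E:=\min_{k\in\Kcal\setminus\Kcal_E^\ast}(E_k-E_\ast),
\]
with \(\delta_E:=+\infty\) if every checkpoint is an oracle.

\subsection{Auxiliary spaces and selection rule}

Let \(V_1\subset V_2\subset\cdots\) be finite-dimensional subspaces of \(V_0\)
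whose union is dense for \(\|\cdot\|_a\). For \(m\geq1\), let
\(z_{m,k}\in V_m\) solve the positive definite linear system
\begin{equation}
a(z_{m,k},v)=\langle R(u_k),v\rangle,
\qquad v\in V_m .
\label{eq:discrete}
\end{equation}
The monitor, the selected set, and the largest deficit are
\[
\eta_{m,k}:=\|z_{m,k}\|_a,
\qquad
\Kcal_m^\ast:=\argmin_{k\in\Kcal}\eta_{m,k},
\qquad
\varepsilon_m:=\max_{k\in\Kcal}|E_k-\eta_{m,k}| .
\]

\section{Residual testing and monotone recovery}
\label{sec:testing}

We first describe the monitor and the energy error by the same inequality.

\begin{lemma}[Threshold test]
\label{lem:test}
For \(k\in\Kcal\) and \(t\geq0\), the inequality
\begin{equation}
\langle R(u_k),v\rangle\leq t\,\|v\|_a
\label{eq:test}
\end{equation}
holds on \(V_m\) if and only if \(\eta_{m,k}\leq t\), and it holds on \(V_0\)
if and only if \(E_k\leq t\). Consequently, \((\eta_{m,k})_{m\geq1}\) is
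nondecreasing with supremum \(E_k\).
\end{lemma}

\begin{proof}
Let \((W,w)\) be \((V_m,z_{m,k})\) or \((V_0,z_k)\). In both cases \(w\in W\),
and the residual equals \(a(w,\cdot)\) on \(W\), by \eqref{eq:discrete} or
\eqref{eq:residual}. If \(\|w\|_a\leq t\), Cauchy--Schwarz gives
\eqref{eq:test} on \(W\). Conversely, \eqref{eq:test} at \(v=w\) gives
\(\|w\|_a\leq t\). This proves both equivalences.

Since \(V_m\subset V_{m+1}\), the choice \(t=\eta_{m+1,k}\) gives
\(\eta_{m,k}\leq\eta_{m+1,k}\). Both sides of \eqref{eq:test} are continuous in
\(v\), so it holds on \(V_0\) exactly when it holds on the dense set
\(\bigcup_{m\geq1}V_m\). Hence \(E_k\leq t\) exactly when \(\eta_{m,k}\leq t\)
for all \(m\); that is, \(E_k=\sup_m\eta_{m,k}\).
\end{proof}

Thus a monitor never exceeds its energy error, and it eventually exceeds every
smaller threshold. For selection, the relevant threshold is \(E_\ast\).

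\section{Checkpoint selection and logged-oracle guarantees}
\label{sec:selection}

We now prove the main theorem and then record its conditional complements.

\subsection{Logged-oracle recovery by exclusion}
\label{subsec:recovery}

The following statement contains Corollary~2, Lemma~2, Proposition~9, and
Corollary~3 of \cite{Bounja2026}. Condition~\eqref{eq:exclusion} is the only
addition.

\begin{theorem}[Logged-oracle recovery]
\label{thm:main}
In the setting of Section~\ref{sec:setting}, the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item As \(m\to\infty\), \(\eta_{m,k}\uparrow E_k\) for every \(k\in\Kcal\),
and \(\varepsilon_m\to0\).
\item For every \(m\) and every \(s\in\Kcal_m^\ast\), one has
\(0\leq E_s-E_\ast\leq\varepsilon_m\).
\item The inclusion \(\Kcal_m^\ast\subseteq\Kcal_E^\ast\) holds, with equality
if the oracle is unique, at every level \(m\) such that
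\begin{equation}
\eta_{m,k}>E_\ast
\qquad
\forall k\in\Kcal\setminus\Kcal_E^\ast .
\label{eq:exclusion}
\end{equation}
This condition is satisfied for all sufficiently large \(m\), and whenever
\(\varepsilon_m<\delta_E\).
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:test} because \(\Kcal\) is finite. For
\(s\in\Kcal_m^\ast\),
\begin{equation}
\eta_{m,s}=\min_{k\in\Kcal}\eta_{m,k}\leq\min_{k\in\Kcal}E_k=E_\ast .
\label{eq:selected}
\end{equation}
Hence \(E_\ast\leq E_s\leq\eta_{m,s}+\varepsilon_m\leq E_\ast+\varepsilon_m\),
which is (ii).

Under \eqref{eq:exclusion}, no non-oracle satisfies \eqref{eq:selected}, so the
nonempty set \(\Kcal_m^\ast\) lies in \(\Kcal_E^\ast\). Each of the finitely
many non-oracles has \(\eta_{m,k}\uparrow E_k>E_\ast\), so
\eqref{eq:exclusion} holds for large \(m\). It also holds if
\(\varepsilon_m<\delta_E\), since every non-oracle then has
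\(\eta_{m,k}\geq E_k-\varepsilon_m>E_\ast\).
\end{proof}

This completes the proof of the main result. Nothing below is needed for it.

\begin{remark}[Exclusion can precede the gap criterion]
\label{rem:earlier}
Let \((\phi_j)_{j\geq1}\) be an \(a\)-orthonormal basis of an
infinite-dimensional \(V_0\), let
\(V_m=\operatorname{span}\{\phi_1,\dots,\phi_m\}\), and fix \(N\geq2\). Take
three checkpoints with errors
\[
z_1=\phi_1,\qquad z_2=2\phi_1,\qquad z_3=3\phi_1+4\phi_N .
\]
Their energy errors are \(1,2,5\), and for \(1\leq m<N\) their monitors are
\(1,2,3\). Thus \eqref{eq:exclusion} holds from the first level, whereas
\(\varepsilon_m=2>1=\delta_E\) for all \(m<N\). A poor checkpoint need only be
resolved far enough to lift its monitor above \(E_\ast\).
\end{remark}

\begin{remark}[Scope beyond inner-product spaces]
\label{rem:normed}
Let \(V_0\) be any real normed space, let \((V_m)_{m\geq1}\) be nested
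subspaces with dense union, and let \((F_k)_{k\in\Kcal}\) be bounded linear
functionals on \(V_0\). Put \(E_k:=\|F_k\|\) and
\(\eta_{m,k}:=\|F_k|_{V_m}\|\). With \(F_k\) in place of \(R(u_k)\), the two
equivalences in Lemma~\ref{lem:test} are the definition of these norms, and the
remaining steps are unchanged. Theorem~\ref{thm:main} therefore also holds for
residuals of nonsymmetric or nonlinear problems. The oracle is then a minimizer
of the full dual residual norm, which need not minimize the error
\cite[Section~7]{Bounja2026}.
\end{remark}

\subsection{Perturbed monitors and conditional certificates}
\label{subsec:conditional}

For completeness, we derive the other selection guarantees of
\cite[Corollary~4, Proposition~10, and Corollary~5]{Bounja2026}. The deductions
from the lower and upper bounds are essentially those given there.

\begin{corollary}[Selection with inexact monitors]
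\label{cor:perturbed}
Suppose that \(|\widehat\eta_{m,k}-\eta_{m,k}|\leq\tau_m\) for all
\(k\in\Kcal\), and let \(s\) minimize \(\widehat\eta_{m,k}\) over \(\Kcal\).
Then
\[
0\leq E_s-E_\ast\leq\varepsilon_m+2\tau_m .
\]
In particular, \(s\in\Kcal_E^\ast\) if \(\varepsilon_m+2\tau_m<\delta_E\), and
this is the case for all large \(m\) if \(\tau_m\to0\).
\end{corollary}

\begin{proof}
In place of \eqref{eq:selected}, we have
\(\eta_{m,s}\leq\min_k\widehat\eta_{m,k}+\tau_m\leq E_\ast+2\tau_m\).
Combine this with \(E_s\leq\eta_{m,s}+\varepsilon_m\). The last assertions
follow from the definition of \(\delta_E>0\) and from \(\varepsilon_m\to0\).
\end{proof}

Next, fix \(M\geq m\) and \(q\in(0,1)\). Saturation at a checkpoint \(s\) is
the condition
\begin{equation}
\|z_s-z_{M,s}\|_a\leq q\,\|z_s-z_{m,s}\|_a ,
\label{eq:saturation}
\end{equation}
and the associated computable quantity is
\[
U_s:=\left(\eta_{m,s}^2+\frac{\eta_{M,s}^2-\eta_{m,s}^2}{1-q^2}\right)^{1/2}.
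\]
The equivalence in the next statement is classical in hierarchical error
estimation; see \cite{Bornemann1996}.

\begin{corollary}[Near-oracle bound and interval separation]
\label{cor:certificates}
Saturation holds at \(s\in\Kcal\) if and only if \(E_s\leq U_s\). In that case:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item if \(s\in\Kcal_m^\ast\) and \(\eta_{m,s}>0\), then
\(E_s/E_\ast\leq U_s/\eta_{m,s}\);
\item if \(U_s<\eta_{m,k}\) for all \(k\neq s\), then \(\Kcal_E^\ast=\{s\}\).
\end{enumerate}
\end{corollary}

\begin{proof}
For \(n\in\{m,M\}\), equations \eqref{eq:residual} and \eqref{eq:discrete} give
\(a(z_s,z_{n,s})=\eta_{n,s}^2\), so
\(\|z_s-z_{n,s}\|_a^2=E_s^2-\eta_{n,s}^2\). Squaring \eqref{eq:saturation} and
rearranging shows that it is equivalent to
\[
(1-q^2)E_s^2\leq\eta_{M,s}^2-q^2\eta_{m,s}^2=(1-q^2)U_s^2 .
\]
For (i), \eqref{eq:selected} gives \(0<\eta_{m,s}\leq E_\ast\leq E_s\leq U_s\).
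For (ii), every \(k\neq s\) has \(E_k\geq\eta_{m,k}>U_s\geq E_s\).
\end{proof}

The Pythagorean identity appears only in this corollary, where it translates a
hypothesis stated in terms of reconstruction errors.

\section{Discussion and outlook}
\label{sec:discussion}

The original proof is already elementary, so the gain lies in the number of
steps and in the structure they require. In \cite{Bounja2026}, the theorem is
reached through Propositions~1, 4, and~5, Corollary~2, Lemma~2, Proposition~9,
and Corollary~3. The present argument shortens this route in two places.

First, Lemma~\ref{lem:test} takes the place of the first four statements. The
lower bound, the monotonicity, and the limit all come from enlarging the set on
which \eqref{eq:test} is tested. The difference \(z_k-z_{m,k}\), on which the
original argument is built, does not occur in the proof of
Theorem~\ref{thm:main}. Remark~\ref{rem:normed} confirms that orthogonal
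projection is not being used implicitly, since the argument persists in spaces
that have no inner product.

Second, eventual oracle selection follows directly from Lemma~\ref{lem:test}
and \eqref{eq:selected}. It no longer passes through the uniform deficit, the
value bound, or the gap \(\delta_E\). Those quantitative statements remain as
separate one-line consequences; the value bound is obtained by the same
comparison as in \cite{Bounja2026}.

We have not revisited the rank-reversal example, the logging-resolution
estimates, or the experiments of \cite{Bounja2026}, none of which enters the
theorem. Like the gap criterion, condition \eqref{eq:exclusion} involves
unknown errors and is not by itself a stopping test. It does show that any
guaranteed upper bound for \(E_\ast\) permanently excludes every checkpoint
whose monitor exceeds it. Verified upper bounds such as those of
\cite{Zeng2026}, computed at a single checkpoint, could serve this purpose in
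place of saturation.

\end{document}
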